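# An Exact Decomposition Algorithm for Stochastic Quadratic Programs with Integer Matrices, with Iteration Count Polylogarithmic in the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-stage stochastic quadratic programs with $K$ scenarios, Ariyawansa and Zhu [1] give a decomposition algorithm whose iteration bound grows like $\sqrt K\ln(\mu^0/\epsilon)$. Suppose that the program has an optimal solution and that its constraint matrices and Hessians are integer. We give a randomized decomposition algorithm that finds an *exact* optimal solution in an expected $O(P\ln^2(K+2))$ iterations. Here $P$ is a polynomial in the dimensions of the two stages and in the logarithm of the largest matrix entry. Linear costs, right-hand sides and probabilities are arbitrary real numbers and do not enter the bound. In the real-number model the expected total work, including all subproblems, is nearly linear in $K$.

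**AMS Subject Classifications:** 90C15, 90C20, 90C60

**Keywords:** Quadratic Programming, Stochastic Programming, Decomposition, Finite Termination, Diophantine Approximation

## 1 Introduction

We write $\|\cdot\|$ for the maximum norm and call its closed balls *boxes*. The all-ones vector is $\mathbf 1$, the componentwise positive part of $t$ is $t_+$, and the pseudoinverse of a matrix $G$ is $G^+$. The relation $G\succeq G'$ means that $G-G'$ is positive semidefinite. An integer has *size* $O(t)$ if its absolute value is at most $e^{O(t)}$. An *operation* is an arithmetic operation, square root or comparison on real numbers, or a uniform random draw from $[0,1]$. All implied constants are absolute.

A two-stage stochastic quadratic program (SQP) with $K$ scenarios is

$$\text{minimize }\ \tfrac12x^TCx+c^Tx+\sum_{k=1}^Kp_kQ_k(x)\quad\text{subject to }\ Ax\ge b,\tag{1}$$

where $x\in\mathbb R^{n_1}$ and $Q_k(x)$ is the minimum over $y\in\mathbb R^{n_2}$ in

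$$\text{minimize }\ \tfrac12y^TH_ky+d_k^Ty\quad\text{subject to }\ T_kx+W_ky\ge h_k.\tag{2}$$

Here $C,H_k\succeq0$ and $p_k>0$. Problems (1) and (2) have $m_1$ and $m_2$ constraints respectively. We put $n=n_1$ and $D=n_1+m_1+n_2+m_2$. An *iteration* of a decomposition algorithm solves one subproblem for each scenario at a common point $x$.

Zhao [21] and Cho [2] studied logarithmic barrier decomposition for linear and quadratic recourse. Ariyawansa and Zhu [1, Theorems 6 and 7] use volumetric barriers. To reduce the barrier parameter from $\mu^0$ to $\epsilon$, they state the bounds

$$O\big(\sqrt\vartheta\,\ln(\mu^0/\epsilon)\big)\ \text{ and }\ O\big(\vartheta\ln(\mu^0/\epsilon)\big),\qquad\vartheta=(n_1m_1^{1/2}+n_2m_2^{3/2})(1+K),\tag{3}$$

for short and long steps. Mehrotra and Özevin [15] remove the dependence on $K$ under a probabilistic assumption. Cutting plane methods [19] need $O(n_1\ln(n_1/\epsilon))$ iterations for relative accuracy $\epsilon$, whatever the value of $K$.

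When an exact solution is wanted, $K$ comes back through $\ln(1/\epsilon)$. For example, let $a_k$ be the $k$th prime, and minimize $-x+\frac1K\sum_kQ_k(x)$ over $x\ge0$, where $Q_k(x)=\min\{a_ky^2/2:a_ky\ge x\}$. The entries have $O(\ln K)$ bits, but the minimizer $K/\sum_ka_k^{-1}$ has at least $K$ bits. Bounds obtained by rounding an approximate solution, or from the encoding length of the minimizer [10, 12], are therefore at least linear in $K$.

There are two closely related lines of work on exact algorithms.

* Tardos's theorem [18] removes costs and right-hand sides from the complexity of linear programming. Quadratic counterparts are due to Granot and Skorin-Kapov [9], Végh [20], and Cui, Li and Miao [5]. These algorithms do not use the two-stage structure. Where they apply to (1, 2), their bounds are polynomial in $K$. Dadush, Végh and Zambelli [6] treat linear programs given by an oracle.
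* Multidimensional search is efficient in fixed dimension. Megiddo and Tamir [14] obtain linear time for certain separable quadratic programs with a fixed number of linking constraints. Cslovjecsek et al. [4, Lemma 3.4] solve two-stage *linear* programs with $r$ first-stage and $s$ second-stage variables in parallel time $2^{O(r^2+rs^2)}\log^{O(rs)}m$, where $m$ is the total number of rows. Del Pia [7] obtains polynomial time for nonconvex two-stage quadratic programs of fixed dimensions. These results allow large matrix entries, but are not polynomial in the dimensions.

We obtain a bound that is polynomial in the dimensions, polylogarithmic in $K$, and free of $\epsilon$. Assume that (1, 2) has an optimal solution and that $A,C,T_k,W_k,H_k$ have integer entries of absolute value at most $\Delta\ge3$. Put $\ell=\ln(D\Delta)$. Our algorithm returns an exact optimal solution after an expected

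$$O\big(D^{22}\ell^4\ln^2(K+2)\big)\tag{4}$$

iterations (Theorem 3). Its expected total number of operations is $(K+1)(D\ell)^{O(1)}\ln^2(K+2)$ (Theorem 4). It needs no starting point, interior point, rank condition, strict convexity or nondegeneracy. We know of no earlier bound of this form for SQPs. We have not optimized the exponent of $D$.

Several ingredients are classical: conformal decomposition [16], the exchange argument for separable convex functions [11], Frank–Tardos rounding [8], shallow cuts [10], and parametric search [13]. The sampling step draws on Clarkson's random sampling [3] and on leverage scores [17]. We combine them to estimate the *distance* from any point to the minimizer, and to jump close to the minimizer using at most $n$ sampled blocks of the problem. No result of [1] is used.

In §2 we replace (1, 2) by the minimization of a finite convex function $F$. In §3 we show how to locate its minimizer and estimate distances to it. The algorithm is stated in §4 and analyzed in §5.

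## 2 A Penalty Function for SQPs

### 2.1 Formulation

**Assumption 1.** Problem (1, 2) has an optimal solution.

**Assumption 2.** The matrices $A,C,T_k,W_k,H_k$ are integer, with entries of absolute value at most $\Delta$, where $\Delta\ge3$ is an integer.

We allow $K=0$ and never use $\sum_kp_k=1$. Rational matrices can therefore be made integer one scenario at a time, by scaling constraints and objectives and adjusting the $p_k$. Thus $\ell$ depends only on the largest encoding length of the matrices of the first stage or of a single scenario.

Let $z=(x,y_1,\dots,y_K)\in\mathbb R^N$. Symmetric Gaussian elimination writes an integer positive semidefinite matrix as a positive combination of matrices $\bar a\bar a^T$, where the entries of each $\bar a$ are minors of the matrix. Hence (1, 2) takes the form

$$\text{minimize }\ q(z)=\bar c^Tz+\tfrac12\sum_j\alpha_j(\bar a_j^Tz)^2\quad\text{subject to }\ a_i^Tz\ge\beta_i\ \text{ for all }i,\tag{5}$$

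with $\alpha_j>0$. We call the $a_i$, the $\bar a_j$ and the signed unit vectors *rows*. Every row has integer entries of size $O(D\ell)$, and involves only $x$ and at most one $y_k$.

Fix $\kappa=(D\Delta)^{c_0D^3}$, where $c_0$ is a sufficiently large absolute integer constant. An integer vector $w$ is *short* if $\|w\|_1\le\kappa$.

**Lemma 1.** *Every $z\in\mathbb R^N$ is a sum of at most $N$ nonzero vectors $\eta$ with the following properties.*

(i) *For every row $a$, the number $a^T\eta$ is zero or has the sign of $a^Tz$.*

(ii) *The nonzero numbers $|a^T\eta|$, taken over all rows, are within a factor $\kappa$ of one another.*

(iii) *The $x$-part of $\eta$ is a nonnegative multiple of a short vector.*

*Proof.* The vectors satisfying (i) form a pointed polyhedral cone containing $z$. So $z$ is a sum of at most $N$ vectors $\eta$ on extreme rays. Each $\eta$ spans the solution space of the equations given by the rows that vanish on it. Let $\xi$ be its $x$-part.

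If $\xi=0$, each $y_k$-part of $\eta$ solves these equations by itself. Hence only one such part is nonzero, and Cramer's rule gives (ii).

If $\xi\ne0$, the vanishing rows have rank $n_2$ in the variables $y_k$, for otherwise there would be a second solution supported on $y_k$. Choose $n_2$ of them that are independent in $y_k$. They give $y_k=M_k\xi/\pi_k$, where $\pi_k\neq0$ and the entries of $M_k$ are integers of size $O(D^2\ell)$.

Substitute this into the other vanishing rows of scenario $k$ and multiply by $\pi_k$. Together with the vanishing first-stage rows, we get integer equations in $\xi$ with coefficients of size $O(D^2\ell)$ and a one-dimensional solution space. Some $n-1$ of them determine that space. After a positive scaling of $\eta$, the vector $\xi$ is therefore integer with entries of size $O(D^3\ell)$. Each $a^T\eta$ is then a quotient of two integers of size $O(D^3\ell)$. This proves (ii) and (iii). ∎

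Let $\beta=\max_i|\beta_i|$ and $\alpha=\min_j\alpha_j$, each taken to be $1$ if its index set is empty. Put

$$R=N\kappa\big(1+\beta+\kappa\|\bar c\|_1/\alpha\big),\qquad M=1+\kappa\Big(\|\bar c\|_1+R\sum_j\alpha_j\|\bar a_j\|_1^2\Big).$$

The magnitudes of $R$ and $M$ will not affect our bounds.

**Lemma 2.** *Problem (5) has an optimal solution $z^*$ with $\|z^*\|\le R$. Append the bounds $-R\le z_i\le R$ to its constraints, and define*

$$\operatorname{viol}(z)=\sum_i(\beta_i-a_i^Tz)_+,\qquad\Psi=q+M\operatorname{viol}.$$

*Then $\Psi(z)\ge q(z^*)+\operatorname{viol}(z)$ for all $z$. In particular, $\Psi$ is coercive and its minimizers solve (5).*

*Proof.* Take an optimal $z^*$ of least $1$-norm, and suppose that $\|z^*\|>R$. Its decomposition in Lemma 1 has a term with $\|\eta\|>R/N$. Every row with $a^T\eta\ne0$ satisfies

$$|a^Tz^*|\ge|a^T\eta|\ge\|\eta\|/\kappa>\beta+\kappa\|\bar c\|_1/\alpha.$$

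So the rows of all active constraints vanish on $\eta$, and optimality gives $\nabla q(z^*)^T\eta=0$. If some $\bar a_j^T\eta\ne0$, then

$$\nabla q(z^*)^T\eta\ge-\|\bar c\|_1\|\eta\|+\alpha\|\eta\|^2/\kappa^2>0,$$

a contradiction. Otherwise $q$ is constant along $\eta$. Then $z^*-t\eta$ is optimal and has smaller $1$-norm for small $t>0$, again a contradiction.

For the inequality, decompose $z-z^*$ by Lemma 1. A term $\eta$ that is a feasible direction at $z^*$ has $\nabla q(z^*)^T\eta\ge0$. Any other term has $a_i^T\eta<0$ for some active $i$, and then $\|\eta\|\le\kappa|a_i^T\eta|$. For such an $i$, property (i) gives $\sum_\eta|a_i^T\eta|=(\beta_i-a_i^Tz)_+$. The norms of these other terms thus sum to at most $\kappa\operatorname{viol}(z)$. By convexity,

$$q(z)\ge q(z^*)-\kappa\|\nabla q(z^*)\|_1\operatorname{viol}(z)\ge q(z^*)-(M-1)\operatorname{viol}(z).\qquad∎$$

From now on the appended bounds are included in $A,b,T_k,W_k,h_k$, while $D$ keeps its original value. Define

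$$F(x)=\min_{y_1,\dots,y_K}\Psi(x,y_1,\dots,y_K)=f_0(x)+\sum_{k=1}^Kp_kf_k(x),$$

where $f_0(x)=\frac12x^TCx+c^Tx+M\mathbf 1^T(b-Ax)_+$ and $f_k(x)$ is the minimum of

$$\text{minimize }\ \tfrac12y^TH_ky+d_k^Ty+\tfrac M{p_k}\mathbf 1^Tt\quad\text{subject to }\ T_kx+W_ky+t\ge h_k,\ \ t\ge0.\tag{6}$$

The function $F$ is finite, convex and coercive. One **iteration at $x$** computes an optimal solution of (6), with multipliers, for $k=1,\dots,K$. By Lemma 2, one iteration at a minimizer of $F$ yields an optimal solution of (1, 2).

### 2.2 Expressions for subgradients of $F$

We call the indices $k=0,1,\dots,K$ *blocks*. Put

$$\theta_0(x)=b-Ax,\qquad\theta_k(x)=\big(h_k-T_kx,\ d_k,\ (M/p_k)\mathbf 1\big)\quad(k\ge1).$$

These vectors have dimension at most $\nu:=5D$. We have $\theta_k(x)=\theta_k(0)+B_kx$, where $B_k$ is an integer matrix and $\|B_k\xi\|_2\le\kappa\|\xi\|$ for all $\xi$.

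Write $\theta\sim\theta'$ if $w^T\theta$ and $w^T\theta'$ have the same sign (positive, negative or zero) for every short $w$. Points $x$ and $x'$ are *equivalent* if $\theta_k(x)\sim\theta_k(x')$ for all blocks $k$.

**Proposition 1.** *One iteration at $x$ and $(K+1)D^{O(1)}$ further operations give an affine map $\gamma$ such that $\gamma(x')\in\partial F(x')$ for every $x'$ equivalent to $x$.*

*Proof.* For $k\ge1$ the optimality conditions of (6) are

$$W_ky+t-s=h_k-T_kx,\qquad W_k^Tu-H_ky=d_k,\qquad u+u'=(M/p_k)\mathbf 1,$$

with $t,s,u,u'\ge0$ and $s^Tu=t^Tu'=0$. Split $y$ into positive and negative parts. The linear conditions become $L\chi=\theta_k(x)$, $\chi\ge0$, where $L$ is integer with entries bounded by $\Delta$.

Starting from the computed solution, shrink the support of $\chi$ by the usual Carathéodory procedure until its columns are independent. For a general right-hand side $\theta$, the system restricted to this support has at most one solution, and that solution is linear in $\theta$. By Cramer's rule, its existence and nonnegativity are sign conditions on linear forms in $\theta$ whose coefficients are minors of $L$. These forms are short.

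The same linear formula therefore gives a nonnegative solution for $\theta_k(x')$. Complementarity persists because the support does not grow. Its multiplier $u(x')$ is affine in $x'$, and $-T_k^Tu(x')\in\partial f_k(x')$.

For $k=0$ use $Cx'+c-MA^T\iota$, where $\iota$ is the indicator vector of the positive entries of $\theta_0(x)$. Adding these maps with the weights $p_k$ gives $\gamma$. ∎

## 3 Characteristics of $F$: Descent Directions and Sharp Cuts

### 3.1 Descent directions

Write $x'\prec x$ if $(F(x'),x')$ is lexicographically smaller than $(F(x),x)$. Every nonempty closed convex set $X$ has a unique least point $x_X$ in this order. Let $x^*=x_{\mathbb R^n}$. By Lemma 2, $\|x^*\|\le R$.

Call $\xi$ a *descent direction* at $x$ if $x+t\xi\prec x$ for some $t>0$. The set $\{x':x'\prec x\}$ is convex and omits $x$. So the descent directions form a convex cone that omits $0$, and the relation $x+t\xi\prec x$ persists for all smaller $t>0$. If $g\in\partial F(x)$ and $\xi$ is a descent direction, the subgradient inequality shows that $(g^T\xi,\xi)$ is lexicographically negative.

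**Lemma 3.** *Let $X$ be a box or $\mathbb R^n$, and let $x\in X$. Then $x_X-x=\sum_i\lambda_i\xi_i$, where $\lambda_i>0$ and the $\xi_i$ are short descent directions at $x$.*

*Proof.* Extend $x$ and $x_X$ by optimal second-stage vectors to points $z$ and $z_X$. Decompose $z_X-z$ by Lemma 1, and consider a term $\eta$ with $x$-part $\xi\ne0$.

The function $\Psi$ is a sum of convex functions of the numbers $a^Tz$, where $a$ ranges over the rows. Each $a^T\eta$ lies between $0$ and $a^T(z_X-z)$. Therefore

$$\Psi(z+\eta)+\Psi(z_X-\eta)\le\Psi(z)+\Psi(z_X).$$

Also $x_X-\xi\in X$, because the unit vectors are rows. It follows that

$$F(x+\xi)-F(x)\le F(x_X)-F(x_X-\xi)\le0.$$

If the left side is zero, then $x_X-\xi$ minimizes $F$ on $X$, so $\xi$ is lexicographically negative. In either case $x+\xi\prec x$. Now apply Lemma 1(iii). ∎

**Lemma 4.** *Let $E$ be an integer matrix with at most $n$ rows and entries bounded by $Y\ge1$. Let $\Phi$ be a translate of $\ker E$. Then for every $x'\in\Phi$,*

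$$\|x_\Phi-x^*\|\le(n\kappa Y)^{n+2}\|x'-x^*\|.$$

*Proof.* Assume $x_\Phi\neq x^*$, and write $x^*-x_\Phi=\sum_i\lambda_i\xi_i$ as in Lemma 3. Every convex combination of the $\xi_i$ is a descent direction at $x_\Phi$, and so does not lie in $\ker E$.

By separation, the system $\pi^TE\xi_i\ge1$ (for all $i$) has a solution $\pi$. Its coefficients are integers bounded by $\kappa Y$. By Cramer's rule it has a solution with $\|\pi\|\le(n\kappa Y)^n$. Consequently,

$$\|x^*-x_\Phi\|\le\kappa\sum_i\lambda_i\le\kappa\,\pi^TE(x^*-x')\le n^2\kappa Y(n\kappa Y)^n\|x^*-x'\|.\qquad∎$$

### 3.2 Sharp cuts

**Theorem 1** (Lenstra, Lenstra and Lovász; see [10, §5.3]). *Given $\alpha\in\mathbb Q^d$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^d$ and an integer $q$ such that $1\le q\le2^{d^2}\varepsilon^{-d}$ and $\|q\alpha-v\|\le\varepsilon$.*

Put

$$U=2^{\nu^2}(8\kappa)^\nu,\qquad Z=2\kappa U,\qquad\Gamma=n\kappa Z^{2n}.$$

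Then $\ln Z=O(D^4\ell)$ and $\ln\Gamma=O(D^5\ell)$. The next lemma is the construction of Frank and Tardos [8], in the form that we need for real vectors.

**Lemma 5.** *Let $\theta$ be a real vector of dimension $d\le\nu$. Each of the following can be computed in $(D\ell)^{O(1)}$ operations.*

(a) *If $\theta\ne0$: a number $\lambda>0$ and an integer vector $v$ with $\|v\|\le U$, $\lambda\|v\|=\|\theta\|$ and $\|\theta-\lambda v\|\le\lambda/(4\kappa)$. For every short $w$ with $w^Tv\ne0$,*

$$\operatorname{sign}w^T\theta=\operatorname{sign}w^Tv,\qquad\lambda/2\le|w^T\theta|\le\kappa U\lambda.\tag{7}$$

(b) *An expansion $\theta=\sum_{i=1}^m\lambda_iv_i$ with $m\le d$, $\lambda_i>0$ and integer vectors $v_i$ with $\|v_i\|\le U$. If $w$ is short and $i$ is the first index with $w^Tv_i\ne0$, then (7) holds with $\lambda_i,v_i$.*

*Proof.* Use bisection to approximate $\theta/\|\theta\|$ within $1/(8\kappa U)$ by a dyadic vector. Apply Theorem 1 with $\varepsilon=1/(8\kappa)$, and set $\lambda=\|\theta\|/q$. Since $q\le U$, we get $\|\theta/\lambda-v\|\le1/(4\kappa)$. Hence $\|v\|=q$. For short $w$ we have $|w^T\theta-\lambda w^Tv|\le\lambda/4$ and $|w^T\theta|\le\kappa\|\theta\|$, which give (7).

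The vector $\theta-\lambda v$ vanishes in every coordinate where $|\theta_j|\in\{0,\|\theta\|\}$, so its support is strictly smaller than that of $\theta$. Repeating (a) on the remainders gives (b). ∎

Given vectors $\theta^0$ and $\theta^1$, call the ratios $\lambda_i^0/\lambda_j^1$ of their expansion coefficients the *critical values* of the pair. There are at most $\nu^2$ of them.

**Corollary 1.** *Let $\mathcal I$ be an interval of positive numbers that avoids $[\sigma/Z,Z\sigma]$ for every critical value $\sigma$. Then $\theta^0+\rho\theta^1\sim\theta^0+\rho'\theta^1$ for all $\rho,\rho'\in\mathcal I$.*

*Proof.* Let $w$ be short. On $\rho>0$, the sign of $w^T(\theta^0+\rho\theta^1)$ can change only if both $w^T\theta^0$ and $w^T\theta^1$ are nonzero, and then only at $\rho=|w^T\theta^0|/|w^T\theta^1|$. By (7), this number is within a factor $Z$ of a critical value. ∎

**Definition 1.** A vector $a\ne0$ is a *sharp cut at $x$ for $u$* if

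$$a^T(x-u)\ge\|a\|_1\|x-u\|/\Gamma.$$

A subgradient need not be a sharp cut, since $F$ can be arbitrarily flat in some directions. Rounding repairs this. For $g\in\mathbb R^n$, take $v_1,\dots,v_m$ from Lemma 5(b), let $v_{m+1},\dots,v_{m+n}$ be the unit vectors in order, and set

$$a(g)=\sum_{i=1}^{m+n}Z^{m+n-i}v_i.$$

**Lemma 6.** *Let $X$ be a box or $\mathbb R^n$, let $x\in X$, and suppose that $g\sim g'$ for some $g'\in\partial F(x)$. Then $a(g)$ is a sharp cut at $x$ for $x_X$.*

*Proof.* Let $w\ne0$ be short. The integers $v_i^Tw$ are bounded by $\kappa U\le Z-1$, so $a(g)^Tw$ has the sign of the first nonzero one. By Lemma 5(b), this is the lexicographic sign of $(g^Tw,w)$, and hence of $(g'^Tw,w)$. In particular $a(g)\ne0$.

The directions of Lemma 3 therefore satisfy $a(g)^T\xi_i\le-1$, and

$$a(g)^T(x-x_X)\ge\sum_i\lambda_i\ge\|x-x_X\|/\kappa.$$

Finally, $\|a(g)\|_1\le nZ^{2n}=\Gamma/\kappa$. ∎

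**Lemma 7.** *Let $X$ be a box of radius $\rho$, and let $0<\zeta<1$. There is a procedure that queries $O(n^2\ln(\Gamma/\zeta))$ points of $X$, receives a nonzero vector for each, and returns a point $\bar x$ with the following property. If $u\in X$ and every answer is a sharp cut for $u$ at the queried point, then $\|\bar x-u\|\le\zeta\rho$.*

*Proof.* Scale so that $X=[-1,1]^n$, and put $\varepsilon=\zeta/(2n\Gamma)$. We use the shallow-cut update [10, §3.3]. Let $\mathcal E$ be an ellipsoid with center $x$, and let $h=\max_{u\in\mathcal E}a^T(u-x)$. Then $\{u\in\mathcal E:a^T(u-x)\le h/(2n)\}$ lies in an explicit ellipsoid of volume at most $e^{-\Omega(1/n)}\operatorname{vol}\mathcal E$.

Start with the Euclidean ball of radius $\sqrt n$. If the center $x$ is outside $X$, cut with the normal of a violated bound. Otherwise query $x$ and receive $a$. If $h\le\zeta\|a\|_1/\Gamma$, return $x$. If not, make the shallow cut. Should the volume fall below $\varepsilon^n$, return any point. This gives the stated number of steps.

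Let $u$ be as in the statement. Every cut keeps $X\cap(u+[-\varepsilon,\varepsilon]^n)$. Indeed, for $u'$ in this set and any answer $a$ used for a cut,

$$a^T(u'-x)\le\varepsilon\|a\|_1\le h/(2n).$$

The set has volume at least $\varepsilon^n$, so the procedure returns a queried point $x$. At that point, $\|x-u\|\le\Gamma a^T(x-u)/\|a\|_1\le\Gamma h/\|a\|_1\le\zeta$. ∎

Let **Locate**$(X,\zeta)$ be this procedure, with each query $x$ answered by $a(\gamma(x))$ at the cost of one iteration. By Lemma 6, it returns a point within $\zeta\rho$ of $x_X$. Put $\tau=n^2\ln\Gamma=O(D^7\ell)$.

### 3.3 The distance to the minimizer

The distance from a given point to $x^*$ may be arbitrarily small, so bisection on its value has no bound independent of the data. The next theorem avoids this difficulty.

**Theorem 2.** *Under Assumptions 1 and 2, for any $\hat x\in\mathbb R^n$ one can compute in $O(\tau^2\ln(\nu(K+1)))$ iterations a number $\hat\rho$ with*

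$$\|\hat x-x^*\|\le\hat\rho\le8Z\|\hat x-x^*\|.$$

*Proof.* Put $\rho^*=\|\hat x-x^*\|$. The procedure has three layers.

*Testing a radius $\rho>0$.* Let $X$ be the box of radius $\rho$ about $\hat x$, and let $\bar x=\mathrm{Locate}(X,1/8)$. Answer *near* if $\|\bar x-\hat x\|\le3\rho/4$, and *far* otherwise. This takes $O(\tau)$ iterations.

If the answer is near, then $x_X$ is interior to $X$, so $x_X=x^*$. If $\rho^*\le\rho/2$, then $x_X=x^*$ and the answer is near. Thus

$$\text{near}\ \Rightarrow\ \rho^*<\rho,\qquad\text{far}\ \Rightarrow\ \rho^*>\rho/2.\tag{8}$$

*Searching a finite set $\Sigma$ of positive numbers.* Adjoin $0$, labeled far, and $\infty$, labeled near. Binary search finds consecutive elements $\sigma'<\sigma''$ labeled far and near respectively. This does not require the answers to be monotone. Then do the following.

* If $\sigma'>0$, test $4Z\sigma'$. If the answer is near, output $\hat\rho=4Z\sigma'$ and stop the whole procedure.
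* If $\sigma''<\infty$, test $\sigma''/(2Z)$. If the answer is far, output $\hat\rho=\sigma''$ and stop the whole procedure.
* If neither test stops the procedure, return the interval $\mathcal I=(Z\sigma',\sigma''/Z)$.

Both outputs are correct by (8). A returned interval avoids $[\sigma/Z,Z\sigma]$ for all $\sigma\in\Sigma$. If $\rho^*>0$, then (8) shows that it contains both $\rho^*$ and $2\rho^*$. If $\rho^*=0$, then $\sigma'=0$, so the interval is still nonempty.

*The outer procedure.* Run Lemma 7 on $[-1,1]^n$ with $\zeta=1/8$, answering a query $\xi$ as follows.

1. Search the critical values of all the pairs $(\theta_k(\hat x),B_k\xi)$, obtaining $\mathcal I$. By Corollary 1, the points $\hat x+\rho\xi$ with $\rho\in\mathcal I$ are equivalent.
2. Perform an iteration at one of these points. Proposition 1 gives $g^0,g^1$ with $g^0+\rho g^1\in\partial F(\hat x+\rho\xi)$ for all $\rho\in\mathcal I$.
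3. Search the critical values of $(g^0,g^1)$, obtaining $\mathcal I'$. Answer $a(g^0+\rho'g^1)$ for any $\rho'\in\mathcal I'$.

If the run ends without any search having stopped it, output $\hat\rho=0$.

To justify this output, suppose that $\rho^*>0$, and let $\rho\in\{\rho^*,2\rho^*\}$. For every query, $\rho\in\mathcal I\cap\mathcal I'$. By Corollary 1 and Lemma 6, the answer is a sharp cut at $\hat x+\rho\xi$ for $x^*$. Dividing the defining inequality by $\rho$ shows that it is a sharp cut at $\xi$ for $(x^*-\hat x)/\rho$.

The point returned by Lemma 7 is thus within $1/8$ of both $(x^*-\hat x)/\rho^*$ and $(x^*-\hat x)/(2\rho^*)$. These two points are at distance $1/2$, which is a contradiction.

There are $O(\tau)$ queries. Each needs $O(\ln(\nu(K+1)))$ tests, and each test takes $O(\tau)$ iterations. ∎

## 4 An Exact Decomposition Algorithm for Solving SQPs

The algorithm keeps a point $\bar x$, a bound $r>0$ on its distance to $x^*$, and a subspace $V_k$ of the space containing $\theta_k(x)$ for each block. Short vectors $w$ not orthogonal to $V_k$ will have $w^T\theta_k$ of constant sign near $x^*$. The remaining forms may be exponentially many, but are represented together by $V_k^\perp$.

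Let $P_k$ be the orthogonal projector onto $V_k^\perp$, and put

$$\delta_k(x)=\|P_k\theta_k(x)\|_2,\qquad G_k=B_k^TP_kB_k,\qquad\omega_k=2^{-\dim V_k},\qquad G=\sum_{k=0}^K\omega_kG_k.$$

These objects change whenever the $V_k$ do. We use the constants

$$Y=\kappa(\nu U^2)^\nu,\qquad\Theta=(n\kappa Y)^{3n},\qquad\Lambda=6\nu^2\kappa^2U,\qquad\zeta_0=\frac1{32\Lambda Z\Theta^2}.$$

Both $\ln\Theta$ and $\ln(1/\zeta_0)$ are $O(D^6\ell)$.

**Algorithm 1.** Set $\bar x=0$, $r=R$, and $V_k=\{0\}$ for all $k$. Repeat the following *phase*.

1. **Sample.** Set $S=\emptyset$. While some $\xi$ satisfies $G\xi\ne0$ and $G_k\xi=0$ for all $k\in S$, choose such a $\xi$ and add one random block to $S$, taking $k$ with probability $\omega_k\xi^TG_k\xi/\xi^TG\xi$.
2. **Jump.** Let $\Phi$ be the set of minimizers of $\sum_{k\in S}\delta_k(x)^2$. Let $x'$ be the Euclidean projection of $\bar x$ onto $\Phi$. Perform an iteration at $x'$ to obtain $\gamma$. Let $\hat x$ solve the linear system
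$$\hat x\in\Phi,\qquad\gamma(\hat x)\perp\ker G.\tag{9}$$
If there is no solution, put $\hat x=x'$.
3. **Measure.** Compute $\hat\rho$ for $\hat x$ by Theorem 2. If $\hat\rho=0$, perform an iteration at $\hat x$, output $\hat x$ with the resulting $y_k$, and stop. Otherwise, if $\hat\rho<r$, set $(\bar x,r):=(\hat x,\hat\rho)$.
4. **Shrink.** Let $X$ be the box of radius $r$ about $\bar x$. Set $\bar x:=\mathrm{Locate}(X,\zeta_0)$ and $r:=\zeta_0r$.
5. **Update.** For each $k$, while $\delta_k(\bar x)>\Lambda r$, apply Lemma 5(a) to $P_k\theta_k(\bar x)$ and replace $V_k$ by $V_k+\mathbb Rv$.

Each draw in Step 1 lowers the dimension of $\bigcap_{k\in S}\ker G_k$. So there are at most $n$ draws, and at the end this intersection equals $\ker G$. In particular, $\Phi$ is a translate of $\ker G$.

## 5 Complexity Analysis

### 5.1 The number of iterations

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 stops with probability one, and its output is an exact optimal solution of (1, 2). The expected number of iterations is*

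$$O\big(D^{22}\ell^4\ln^2(K+2)\big),$$

*for all real $b,c,d_k,h_k$ and all $p_k>0$. Apart from solving the subproblems (6), the algorithm uses $(K+1)(D\ell)^{O(1)}$ operations per iteration.*

We first establish three lemmas.

**Lemma 8.** *The loops in Step 5 terminate, and the following statements hold throughout the algorithm.*

(i) $\|\bar x-x^*\|\le r$.

(ii) *If $w$ is short and not orthogonal to $V_k$, then $w^T\theta_k(x)\ne0$ whenever $\|x-x^*\|\le2nr$.*

(iii) *Step 5 enlarges every $V_k$ for which $\delta_k(x^*)>2\Lambda r$ at the start of that step.*

*Proof.* Statement (i) follows from Lemma 2, Theorem 2 and the guarantee of Locate. It implies (iii), because $\delta_k(\bar x)\ge\delta_k(x^*)-\kappa r$ and $\kappa\le\Lambda$.

Consider one update, with $\theta=P_k\theta_k(\bar x)$. Since $v$ is a nonzero integer vector,

$$v^T\theta\ge\lambda\big(\|v\|_2^2-\|v\|_1/4\big)>0.$$

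As $\theta\perp V_k$, it follows that $v\notin V_k$. So each block is updated at most $\nu$ times.

Statement (ii) is vacuous at first and is preserved when $r$ decreases. In an update, the new vectors $w$ to be considered are orthogonal to the old $V_k$ and satisfy $w^Tv\ne0$. For these, (7) gives

$$|w^T\theta_k(\bar x)|=|w^T\theta|\ge\frac\lambda2\ge\frac{\delta_k(\bar x)}{2\nu U}>3\nu\kappa^2r.$$

If $\|x-x^*\|\le2nr$, then $\|x-\bar x\|\le3nr$, so $|w^TB_k(x-\bar x)|\le3n\kappa^2r$. Hence $w^T\theta_k(x)\ne0$. ∎

**Lemma 9.** *For any set $S$ of blocks, the nonzero eigenvalues of $G_S=\sum_{k\in S}G_k$ are at least $1/\Theta$. Moreover, $\ker G_S=\ker E$ for an integer matrix $E$ with at most $n$ rows and entries bounded by $Y$.*

*Proof.* Each $V_k$ has a basis of integer vectors of norm at most $U$. Its Gram determinant $\pi_k$ is at most $(\nu U^2)^\nu$, and $\pi_kP_k$ is an integer matrix. (Take $\pi_k=1$ if $V_k=\{0\}$.) Thus $\pi_kP_kB_k$ is integer with entries bounded by $Y$.

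Let $E$ consist of a maximal independent set of rows of these matrices, for $k\in S$. Then $\ker E=\ker G_S$ and $G_S\succeq E^TE/Y^2$. If $E$ has no rows, we are done. Otherwise $EE^T$ has determinant at least $1$ and eigenvalues at most $(nY)^2$. Its least eigenvalue is therefore at least $(nY)^{-2(n-1)}$, which proves the claim. ∎

**Lemma 10.** *In a given phase, let $\delta=\max_{k\in S}\delta_k(x^*)$, with $\delta=0$ if $S=\emptyset$. Then either the algorithm stops in this phase, or $\delta>0$ and Step 5 enlarges every $V_k$ with $\delta_k(x^*)\ge\delta$. Here the $\delta_k$ are those at the start of the phase.*

*Proof.* We show that, unless the algorithm stops,

$$0<r\le8Z\Theta^2\delta\quad\text{after Step 3.}\tag{10}$$

Then $2\Lambda r\le\delta/2<\delta$ after Step 4, and Lemma 8(iii) finishes the proof.

Let $x''$ be the Euclidean projection of $x^*$ onto $\Phi$. Since $x''$ solves the least squares problem of Step 2,

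$$(x^*-x'')^TG_S(x^*-x'')\le\sum_{k\in S}\delta_k(x^*)^2\le n\delta^2.$$

Lemma 9 and then Lemma 4 give

$$\|x''-x^*\|_2\le\Theta\delta,\qquad\|x_\Phi-x^*\|\le\Theta^2\delta.\tag{11}$$

If $r\le\Theta^2\delta$ at the start of the phase, then (10) is immediate. So assume that $r>\Theta^2\delta$, and let $\mathcal B=\{x:\|x-x^*\|<2nr\}$. By (11), $x_\Phi\in\mathcal B$. Also $x'\in\mathcal B$, because

$$\|x'-x^*\|_2\le\|\bar x-x^*\|_2+\|x''-x^*\|_2<(\sqrt n+1)r.$$

All points of $\Phi\cap\mathcal B$ are equivalent. To see this, let $w$ be short. If $w$ is not orthogonal to $V_k$, then $w^T\theta_k$ has constant sign on $\mathcal B$ by Lemma 8(ii). If $w\perp V_k$, then $w^T\theta_k=w^TP_k\theta_k$ is constant on $\Phi$, since $P_kB_k$ vanishes on $\ker G$. By Proposition 1, $\gamma(x)\in\partial F(x)$ throughout $\Phi\cap\mathcal B$.

Next we show that $x_\Phi$ solves (9). Let $e$ be the projection of $\gamma(x_\Phi)$ onto $\ker G$. If $e\ne0$, then for small $t>0$,

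$$F(x_\Phi)\ge F(x_\Phi-te)+t\,\gamma(x_\Phi-te)^Te>F(x_\Phi-te),$$

which is impossible.

If (9) had a second solution, its solution set would contain a line through $x_\Phi$. All points of that line near $x_\Phi$ would minimize $F$ on $\Phi$, and some would be lexicographically smaller than $x_\Phi$. This is also impossible.

Hence $\hat x=x_\Phi$. Theorem 2 and (11) give $\hat\rho\le8Z\Theta^2\delta$, which proves (10). ∎

*Proof of Theorem 3.* The algorithm stops only when $\hat x=x^*$, so its output is optimal by Lemma 2.

Put $\varepsilon_0=2^{-\nu}/\Theta$. By Lemma 9, the nonzero eigenvalues of $G$ are at least $\varepsilon_0$. Hence $(G+\varepsilon_0I)^{-1}\succeq\frac12G^+$. Consider the potential

$$\phi=\ln\det(I+G/\varepsilon_0).$$

Since $G\preceq(K+1)\kappa^2I$, we have

$$0\le\phi=O\big(n(D^6\ell+\ln(K+2))\big).$$

When $V_k$ is enlarged, $G_k$ does not increase in the semidefinite order, and $\omega_k$ is at least halved. So $\phi$ never increases.

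Condition on the state at the start of a phase. If $G=0$, then $S=\emptyset$ and the algorithm stops by Lemma 10. Otherwise put $t_k=\omega_k\operatorname{tr}(G^+G_k)$, so that $\sum_kt_k=\operatorname{rank}G\ge1$. Because $\ker G\subseteq\ker G_k$, we have $\omega_kG_k\preceq t_kG$. Each draw in Step 1 therefore selects $k$ with conditional probability at most $t_k$.

Order the blocks by nonincreasing $\delta_k(x^*)$. Let $J$ be the shortest initial segment with $\sum_{k\in J}t_k\ge1/(2n)$, and let $J^-$ be $J$ without its last element. There are at most $n$ draws, so $S$ misses $J^-$ with probability at least $1/2$. Call the phase *successful* in that case.

In a successful phase, $\delta\le\delta_k(x^*)$ for every $k\in J$. By Lemma 10, either the algorithm stops or the new matrix $G'$ satisfies $G'\preceq G-\frac12\sum_{k\in J}\omega_kG_k$. In the latter case, concavity of $\ln\det$ gives

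$$\phi'-\phi\le\operatorname{tr}\big((G+\varepsilon_0I)^{-1}(G'-G)\big)\le-\frac14\sum_{k\in J}t_k\le-\frac1{8n}.$$

There are consequently $O(n^2(D^6\ell+\ln(K+2)))$ successful phases. The expected number of phases is at most twice this bound, and so is $O(D^8\ell\ln(K+2))$.

In each phase, Step 2 takes one iteration. Step 3 takes

$$O\big(\tau^2\ln(\nu(K+1))\big)=O\big(D^{14}\ell^3\ln(K+2)\big)$$

iterations, and Step 4 takes $O(n^2\ln(\Gamma/\zeta_0))=O(D^8\ell)$. Multiplying by the number of phases gives the iteration bound.

The remaining work consists of ellipsoid updates, of linear algebra and Lemma 5 within single blocks, and of sums, weighted draws and binary searches over the blocks. With linear-time median selection, each binary search step costs $O((K+1)\nu^2)$ operations besides its test. This proves the last assertion. ∎

### 5.2 The number of operations

As in [1], the iteration count treats the subproblems as solved exactly. The same algorithm can be used to solve them.

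**Theorem 4.** *Under Assumptions 1 and 2, an exact optimal solution of (1, 2) can be computed, with no oracle for the subproblems, in an expected*

$$(K+1)\,(D\ell)^{O(1)}\ln^2(K+2)$$

*operations.*

*Proof.* When $K=0$, an iteration involves no subproblem. Theorem 3 then solves any convex quadratic program that has integer matrices and an optimal solution, in expected $(D\ell)^{O(1)}$ operations.

Apply this to (6), which has $O(D)$ variables and constraints, to obtain $(y,t)$. With $(y,t)$ fixed, the optimality conditions in Proposition 1 form a feasible linear system in the multipliers. Its matrix is integer with entries bounded by $\Delta$. A second application, with zero objective, solves it.

Each iteration thus has conditional expected cost $(K+1)(D\ell)^{O(1)}$, whatever the point $x$. Summing over iterations and using Theorem 3 proves the claim. ∎

## 6 Concluding Remarks

For solvable SQPs with integer matrices, the factor $\sqrt K\ln(\mu^0/\epsilon)$ in (3) can be replaced by $\ln^2(K+2)$, and the output made exact. The price is randomization and a larger polynomial factor in the dimensions and in $\ln\Delta$. Because of that factor, (4) improves on cutting plane bounds only for exact solutions with many scenarios, or at very high accuracy. Theorem 4 counts operations on real numbers and is not a bound on bit complexity.

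Removing the dependence on $\Delta$ from Theorem 4 would, already for $K=0$, give a linear programming algorithm whose expected operation count is polynomial in the dimensions alone. Two more accessible questions are whether Step 1 can be made deterministic with nearly linear work, and how far the exponent of $D$ can be lowered.
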